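# Limits on the voltage dependence of transient currents and derived rate functions in reversible ion channel models

Claude

*Autonomous unpublished manuscript*

**Abstract**

At equilibrium, the open probability of a channel with gating charge $Q$ cannot be steeper than a Boltzmann function of valence $Q$. This limit does not apply to transient currents, such as those of an inactivating channel. We determine the corresponding limit for every finite, microscopically reversible master equation whose states and barriers carry charges between $0$ and $Q$. After a step from equilibrium at $V_h$ to a test potential $V$, in units of $kT/e$, the open probability $P$ at any time satisfies
$$|\partial_V\Phi^{-1}(P)|\le Q(\sqrt W+3),\qquad W=Q|V-V_h|,$$
where $\Phi$ is the normal distribution function. For each fixed value of $P$, the supremum of the left side over all such models and times is asymptotic to $Q\sqrt{W/2}$ as $W\to\infty$. No restriction is placed on the number of states, their coupling or their time scales. A second bound holds for arbitrary initial distributions. A third limits the rate functions derived by eliminating intermediate states, in terms of $Q$ and two branching probabilities. The leading coefficients of these two bounds are also optimal.

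## INTRODUCTION

Hodgkin and Huxley described the Na⁺ conductance of the squid axon by independent activation and inactivation variables. They estimated the charge that controls it by applying the Boltzmann principle to the steepness of its voltage dependence [1]. Later measurements showed that activation and inactivation are coupled, so that an observed transition may owe its voltage dependence to other transitions [2, 3, 4]. Vaccaro derived the transient current, and the rate functions for inactivation and recovery, from a six-state coupled master equation by eliminating short-lived states [5], and extended the method to larger models [6]. These calculations raise a general question: how much voltage dependence can a coupled mechanism produce from a given gating charge?

The answer is known at equilibrium. The logarithmic slope of the open probability is at most the total charge, which is the basis of the limiting slope method [7, 8]. For Na⁺ channels, this method has been applied after the removal of fast inactivation [9]. The Hill function gives the corresponding limit for ligand binding [10, 11], and steady states that violate microscopic reversibility obey weaker limits that depend on the size of the scheme [12].

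For transients, fluctuation-response inequalities bound the response in terms of a variance and a cost [13, 14, 15]. The cost is the entropy production when only barriers are perturbed, and the expected number of transitions for a general perturbation. A change of voltage shifts the energies of the states as well as those of the barriers, and the number of transitions is not limited by the gating charge. Liang and Bao bounded the response of a mean first-passage time to single rates, single barriers and state energies, and asked about splitting probabilities and full distributions [16]. These results do not limit the steepness of a transient current in terms of the charge and the voltage protocol alone.

Here we obtain such a limit for reversible schemes and show that it is asymptotically attained (Theorem 1). For a fixed voltage step and large $Q$, the greatest possible slope grows as $Q^{3/2}$, compared with $Q$ at equilibrium. Theorem 2 treats an arbitrary initial distribution, including the single initial state assumed in [5]. Theorem 3 treats derived rate functions.

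The proofs follow a functional of two solutions of the master equation, one running forward in time and one backward. The use of such functionals to bound products of gradients comes from the Bellman function method [17]. The Gaussian isoperimetric function is used in the manner of Bobkov [18] and of Bakry and Ledoux [19]. The entropy identities behind Theorem 2 are familiar from the Schrödinger problem [20], and sums of absolute products of electrical flows were studied in [21]. The main additional step is to control the shift of the state energies, with the optimal constant and without any bound on the rates.

## THE MASTER EQUATION AND INDEPENDENT GATES

Voltage is measured in units of $kT/e$ and charge in units of $e$. A *scheme of charge* $Q>0$ is a master equation on a finite connected graph,
$$\frac{dp_i}{dt}=\sum_j(k_{ji}p_j-k_{ij}p_i),\qquad k_{ij}=\frac{c_{ij}(V)}{w_i(V)},\qquad c_{ij}=c_{ji}. \tag{1}$$
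The weights $w_i$ of the states and $c_{ij}$ of the edges are positive, continuously differentiable functions of $V$, and their charges satisfy
$$q_i=\partial_V\log w_i\in[0,Q],\qquad q_{ij}=\partial_V\log c_{ij}\in[0,Q]. \tag{2}$$
The symmetry of $c_{ij}$ expresses microscopic reversibility, and the equilibrium distribution $\pi$ is proportional to $w$. Constant charges give exponential rates $k_{ij}\propto e^{(q_{ij}-q_i)V}$. If the charge of each barrier lies between those of the adjacent states, Eq. (2) holds with $Q$ equal to the total gating charge.

Write $(Lv)_i=\sum_jk_{ij}(v_j-v_i)$ and $\langle u,v\rangle=\sum_iw_iu_iv_i$, so that $L$ is self-adjoint. The response to a pulse of duration $t>0$ at potential $V$ is
$$P(t,V)=\sum_ip_i\,(e^{tL}g)_i. \tag{3}$$
Here $p$ is the initial distribution and $g$ is a nonconstant function with $0\le g\le1$, so that $0<P<1$. Both $p$ and $g$ are held fixed when $V$ is varied. Usually $g$ is the indicator of the open states. It may also be the probability of being open after further fixed pulses, which covers the two-pulse protocols for inactivation and recovery.

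Let $W$ be any number such that, at the test potential,
$$\max_i(p_i/w_i)\le e^{W}\min_i(p_i/w_i). \tag{4}$$
After a step from equilibrium at $V_h$, we may take $W=Q|V-V_h|$. The ratio of the maximum to the minimum cannot increase at constant potential. After a sequence of steps from equilibrium, we may therefore take $W$ to be $Q$ times the sum of their sizes.

The equilibrium response $P_\infty$ satisfies $P_\infty/(1-P_\infty)=\langle g,1\rangle/\langle1-g,1\rangle$, and Eq. (2) gives the classical limit
$$|\partial_VP_\infty|\le QP_\infty(1-P_\infty). \tag{5}$$

Independent two-state gates obey a similar limit during a transient. Let $P=\prod_am_a$, as in the expression $m^3h$, where gate $a$ has charge $Q_a$ and $Q=\sum_aQ_a$. For a gate with rates $\alpha,\beta$ and $\lambda=\alpha+\beta$,
$$m(t)=A+\alpha\int_0^te^{-\lambda s}ds,\qquad A=m(0)e^{-\lambda t}.$$
The logarithmic derivative of the second term is a convex combination of those of $\alpha$ and $\alpha/\lambda$, so its modulus is at most $Q_a$. Also $|\partial_VA|\le Q_aA\log(1/A)\le Q_am(1+\log(1/m))$. Hence
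$$|\partial_V\log P|\le Q\,(2+\log(1/P)). \tag{6}$$
In particular $|\partial_VP|\le2Q$, however large the step. This is no longer true for coupled schemes.

## COUPLED MODELS DURING A VOLTAGE CLAMP

Let $\Phi$ be the standard normal distribution function, and put $I(P)=\Phi'(\Phi^{-1}(P))$, with $I(0)=I(1)=0$. The function $I$ is concave and symmetric about $1/2$, and $II''=-1$. Moreover $\partial_V\Phi^{-1}(P)=\partial_VP/I(P)$.

**Theorem 1.** *For every scheme of charge $Q$, every $t>0$ and every initial distribution satisfying Eq. (4),*
$$|\partial_V\Phi^{-1}(P)|\le Q\,(\sqrt W+3), \tag{7}$$
$$|\partial_VP|\le Q\left(\sqrt{W/2}\;I(P)+3\right). \tag{8}$$
*As $W\to\infty$, the factor $\sqrt W+3$ in Eq. (7) may be replaced by $(1+o(1))\sqrt{W/2}$, uniformly in all other data.*

*Conversely, fix $P_0\in(0,1)$. As $W\to\infty$, there are schemes of charge $Q$ with exponential rates, functions $g$, durations $t$ and single steps from equilibrium with $Q|V-V_h|\le W$, for which $P=P_0$ and*
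$$\partial_V\Phi^{-1}(P)\ge(1-o(1))\,Q\sqrt{W/2}.$$

The upper bounds are proved in this section, and the converse in the next.

*The response formula.* Regard each edge as an interval $0\le x\le1$, and extend functions on the states linearly along it. Products, ratios and other composite functions are formed after this extension. A subscript $x$ denotes differentiation along an edge, and
$$\mathcal S[\phi]=\sum_{\text{edges }e}c_e\int_0^1\phi\,dx.$$
If $v$ is linear on each edge and $\phi$ is absolutely continuous on the graph, then
$$\langle\phi,Lv\rangle=-\mathcal S[\phi_xv_x]. \tag{9}$$

Fix the test potential, and put
$$f=p/w,\qquad u(s)=e^{sL}f,\qquad v(s)=e^{(t-s)L}g.$$
Then $\langle u,1\rangle=1$ and $\langle u,v\rangle=P$ for $0\le s\le t$. Multiplying all $w_i$ and $c_{ij}$ by one constant does not change the rates, so in this section we may assume that $1\le f\le e^W$.

Define $\sigma_{ij}=2q_{ij}/Q-1$ and $\zeta_i=2q_i/Q-1$, which lie in $[-1,1]$. Since $\partial_Vk_{ij}=\frac Q2(\sigma_{ij}-\zeta_i)k_{ij}$, differentiation of the matrix exponential gives
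$$\partial_VP=\int_0^t\langle u,(\partial_VL)v\rangle\,ds=-\frac Q2\int_0^t\Big(\mathcal S[\sigma u_xv_x]+\langle\zeta u,Lv\rangle\Big)ds. \tag{10}$$
The first term comes from the barriers and the second from the state energies.

The function $\omega(r)=\langle\zeta u(r),v(r)\rangle$ satisfies $|\omega|\le P$ and $\dot\omega=\langle Lu,\zeta v\rangle-\langle\zeta u,Lv\rangle$. Therefore
$$\int_0^t\langle\zeta u,Lv\rangle\,dr=T_1+T_2-\frac1t\int_0^tr\dot\omega\,dr,$$
where
$$T_1=\frac1t\int_0^t(t-r)\langle\zeta u(r),Lv(r)\rangle\,dr,\qquad T_2=\frac1t\int_0^tr\langle Lu(r),\zeta v(r)\rangle\,dr.$$
Integration by parts bounds the term containing $\dot\omega$ by $2P$. Thus
$$|\partial_VP|\le\frac Q2\big(E+|T_1|+|T_2|+2P\big),\qquad E=\int_0^t\mathcal S[|u_xv_x|]\,ds. \tag{11}$$

*A monotone functional.* Suppose that $\partial_s\tilde u=L\tilde u$, and that a vector of functions $\mathbf z$ satisfies $\partial_s\mathbf z=-L\mathbf z-\mathbf b$. Let $F$ and $\Theta$ be twice continuously differentiable on convex sets containing the values of $\tilde u$ and $\mathbf z$. Writing $F=F(\tilde u)$ and $\Theta=\Theta(\mathbf z)$, we have
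$$-\frac d{ds}\langle F,\Theta\rangle=\mathcal S[F_{xx}\Theta-F\Theta_{xx}]+\langle F,\mathbf b\cdot\nabla\Theta\rangle. \tag{12}$$
Indeed, by Eq. (9), the terms containing $L$ contribute
$$\mathcal S\big[(F'\Theta)_x\tilde u_x-(F\nabla\Theta)_x\cdot\mathbf z_x\big].$$
As $\tilde u_x$ and $\mathbf z_x$ are constant on each edge, the integrand is $(F_x\Theta-F\Theta_x)_x=F_{xx}\Theta-F\Theta_{xx}$.

Define an even, positive, convex function $J$ on the real line by
$$J(a)=e^{\xi^2/2},\qquad a=\int_0^\xi e^{r^2/2}dr.$$
Then $J'=\xi$ and $JJ''=1$. Convexity gives $J(a)\le1+a\xi$, and $a\ge e^{(\xi-1)^2/2}$ when $\xi\ge1$. It follows that $J(a)\le2\kappa a$ for $1\le a\le e^W$, where
$$\kappa=1+\sqrt{W/2}.$$

For $0\le\tilde v\le1$, set $G(\tilde u,\tilde v)=\frac12\langle J(\tilde u),I(\tilde v)\rangle$. Jensen's inequality gives
$$G(f,\tilde v)\le\kappa\,I(\langle f,\tilde v\rangle). \tag{13}$$
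Now let $\partial_s\tilde u=L\tilde u$ and $\partial_s\tilde v=-L\tilde v$ on $[s_1,s_2]$, where $\tilde u$ may have either sign. By Eq. (12),
$$-\frac{dG}{ds}=\frac12\mathcal S\Big[\frac IJ\tilde u_x^2+\frac JI\tilde v_x^2\Big]\ge\mathcal S[|\tilde u_x\tilde v_x|].$$
The quantity $\langle\tilde u,L\tilde v\rangle$ is independent of $s$, because $L$ is self-adjoint. Consequently
$$(s_2-s_1)|\langle\tilde u,L\tilde v\rangle|\le\int_{s_1}^{s_2}\mathcal S[|\tilde u_x\tilde v_x|]\,ds\le G(\tilde u,\tilde v)\big|_{s_1}-G(\tilde u,\tilde v)\big|_{s_2}. \tag{14}$$
The singularities of $I$ cause no difficulty. If $\tilde v$ is identically $0$ or $1$, Eq. (14) is trivial. Otherwise $0<\tilde v<1$ for $s<s_2$, and the endpoint is reached by continuity.

*Proof of Eq. (7).* Write $G(r)=G(u(r),v(r))$, and let $\overline G$ be its average over $[0,t]$. By Eqs. (13) and (14),
$$E\le G(0)\le\kappa I(P). \tag{15}$$
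For each $r$, apply Eq. (14) on $[r,t]$ to $\tilde u(s)=e^{(s-r)L}(\zeta u(r))$ and $v$. As $J(\zeta u)\le J(u)$, we obtain $(t-r)|\langle\zeta u(r),Lv(r)\rangle|\le G(r)$, and hence
$$|T_1|\le\overline G. \tag{16}$$

Put $\chi_\pm=(1\pm\zeta)/2$, so that $\zeta=\chi_+-\chi_-$ and $\chi_++\chi_-=1$. Apply Eq. (14) on $[0,r]$ to $u$ and each of the functions $v_\pm(s)=e^{(r-s)L}(\chi_\pm v(r))$, and add the results. Concavity gives $I(\chi_\pm v)\ge\chi_\pm I(v)$, so the two terms at time $r$ have sum at least $G(r)$. The numbers $\langle f,v_\pm(0)\rangle$ have sum $P$, so by Eq. (13) the terms at time $0$ have sum at most $2\kappa I(P/2)$. Thus $|T_2|\le2\kappa I(P/2)-\overline G$. The average $\overline G$ cancels in Eq. (11), leaving
$$|\partial_V\Phi^{-1}(P)|\le Q\Big(\frac{1+\gamma(P)}2\,\kappa+\frac P{I(P)}\Big),\qquad\gamma(P)=\frac{2I(P/2)}{I(P)}. \tag{17}$$

Replacing $g$ by $1-g$ if necessary, assume that $P\le1/2$. Then $P/I(P)\le\sqrt{\pi/2}<1.26$ by concavity. For $P=\Phi(-\xi)$ with $\xi>0$,
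$$\frac{PI'(P)}{I(P)}=\int_0^\infty e^{-r-r^2/(2\xi^2)}dr,$$
which increases to $1$ as $P$ decreases to $0$. Therefore $\gamma$ is increasing, $\gamma(0+)=1$, and $\gamma(P)\le\gamma(1/2)<1.6$. The right side of Eq. (17) is thus at most $Q(1.3\kappa+1.26)\le Q(\sqrt W+3)$.

*Proof of Eq. (8).* We remove the factor $\gamma$ from the estimate of $T_2$. For $\chi=\chi_+$ or $\chi_-$, define
$$y(s)=\frac1t\int_s^te^{(r-s)L}(\chi v(r))\,dr,\qquad z(s)=\frac1t\int_s^te^{(r-s)L}\chi\,dr.$$
Changing the order of integration gives
$$T_2=\int_0^t\langle Lu,y_+-y_-\rangle\,ds. \tag{18}$$
A sign for which $\chi\equiv0$ is omitted. Otherwise $0<y<z\le1$ for $s<t$, and we put $\psi=y/z$.

The pair $(y,z)$ vanishes at $s=t$, and satisfies the backward equation with source $\mathbf b=(\chi v,\chi)/t$. If $\theta$ is concave and $\Theta=z\,\theta(\psi)$, then
$$\Theta_{xx}=z\,\theta''(\psi)\psi_x^2,\qquad\mathbf b\cdot\nabla\Theta=\frac\chi t\big[\theta(\psi)+\theta'(\psi)(v-\psi)\big]\ge\frac\chi t\,\theta(v).$$
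At $s=0$ we have $z_++z_-=1$ and $y_++y_-=v$, so that $\sum_\pm z\,\theta(\psi)\le\theta(v)$ there.

We integrate Eq. (12) with $\tilde u=u$ for three choices of $F$ and $\Theta$. The choice $F=J/2$, $\theta=I$ gives, as in Eq. (14),
$$\sum_\pm\int_0^t\mathcal S[z|u_x\psi_x|]\,ds\le G(0)-\overline G. \tag{19}$$
The other choices have $F=u$, with either $\theta=\psi(1-\psi)$ or $\Theta=z-z\log z$. Their source terms are nonnegative, and they give respectively
$$\sum_\pm\int_0^t\mathcal S[uz\psi_x^2]\,ds\le\frac18,\qquad\sum_\pm\int_0^t\mathcal S[uz_x^2/z]\,ds\le2. \tag{20}$$

Apply Eq. (9) to Eq. (18), and use the identity
$$u_xy_x=zu_x\psi_x+(u\psi)_xz_x-u\psi_xz_x.$$
The first term is controlled by Eq. (19). For the second, $\mathcal S[(u\psi)_xz_x]=-\langle u\psi,Lz\rangle$, and $tLz=e^{(t-s)L}\chi-\chi$ lies in $[-1,1]$. Its time integral therefore has modulus at most $1$ for each sign. By Eq. (20) and the Cauchy–Schwarz inequality, the third terms contribute at most $1/2$ in total. Hence
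$$|T_2|\le G(0)-\overline G+5/2.$$
Together with Eqs. (11), (15) and (16), this gives $|\partial_VP|\le Q(\kappa I(P)+P+5/4)$. Since $I<0.4$, Eq. (8) follows.

For the uniform asymptotic statement, use Eq. (17) when $P\le\delta$ and Eq. (8) when $\delta\le P\le1/2$. Let $W\to\infty$ and then $\delta\to0$. This completes the proof of the upper bounds.

Since Eq. (7) holds at every time, it also limits the peak response $P^*(V)=\sup_tP(t,V)$ after a step from equilibrium. If $V_1$ and $V_2$ are within $\Delta$ of the holding potential, integration gives
$$|\Phi^{-1}(P^*(V_1))-\Phi^{-1}(P^*(V_2))|\le Q\big(\sqrt{Q\Delta}+3\big)|V_1-V_2|. \tag{21}$$

## A COUPLED MODEL THAT ATTAINS THE LIMIT

Consider a chain with a closed state $0$, open states $1,\dots,n-1$ and an inactivated state $n$. Fix $\mu>0$, choose $\alpha,\beta$ with $\alpha/\beta=e^\mu$ and $\alpha-\beta=1$, and set
$$w_0=1,\qquad w_j=e^{\mu j+QV}\ \ (0<j<n),\qquad w_n=n^2e^{\mu n+QV},\qquad c_{j,j+1}=\alpha e^{\mu j}. \tag{22}$$
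This is a scheme of charge $Q$. For a fixed real number $\vartheta$, take
$$QV_h=-\mu n-3\log n,\qquad QV=\vartheta/\sqrt n,\qquad t=n.$$
At the holding potential, the channel is in state $0$ with probability $1-O(1/n)$.

During the pulse, it moves through the open states as a random walk with rates $\alpha$ and $\beta$, slowed by the factor $e^{QV}$. The time spent in state $0$ before reaching $n$ is bounded in probability. So is the time that the same walk on all the integers spends at or below $0$. Up to an error bounded in probability, the time $\tau$ of arrival at $n$ is therefore $e^{QV}$ times a sum of $n$ independent, identically distributed passage times. These have mean $1$ and variance $\alpha+\beta=\coth(\mu/2)$. By the central limit theorem, $(\tau-n)/\sqrt n$ converges to a normal variable with mean $\vartheta$ and variance $\coth(\mu/2)$.

The probability of leaving state $n$ during the pulse is $O(1/n)$, and the probability of ending in state $0$ tends to zero. Hence
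$$P\Big(n,\frac\vartheta{Q\sqrt n}\Big)\longrightarrow\Phi\Big(\vartheta\sqrt{\tanh(\mu/2)}\Big). \tag{23}$$

Given a large $W$, let $n$ be the largest integer with $\mu n+3\log n+1\le W$. Then $Q|V-V_h|\le W$ for bounded $\vartheta$. Choose $\vartheta_0$ so that the limit in Eq. (23) equals $P_0$. By the mean value theorem, the interval $[\vartheta_0,\vartheta_0+\delta]$ contains a point at which
$$\partial_V\Phi^{-1}(P)=(1+o(1))\,Q\sqrt{W\tanh(\mu/2)/\mu}.$$
By Eq. (7), $P=P_0+O(\delta)+o(1)$ at this point. Let $\delta$ and $\mu$ tend to zero sufficiently slowly as $W\to\infty$. The slope is then $(1+o(1))Q\sqrt{W/2}$. Replacing $g$ by a convex combination of $g$ and a constant $0$ or $1$, with weight $o(1)$ on the constant, makes $P$ exactly $P_0$. This proves the converse in Theorem 1. ∎

The conclusion also holds if the charge of each barrier must lie between those of its adjacent states. Replace each edge by a two-stage transition through a state of weight $\varepsilon e^{q_{ij}V}$, and give both new edges the weight $2c_{ij}$. The process observed only on the old states is unchanged, and the time spent in the new states tends to zero with $\varepsilon$. The two values of $P$ used in the mean value theorem therefore converge to their former values.

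Reversibility cannot be dropped from Theorem 1. Take a one-way cycle of $n$ states with rates $e^{-q_iV}$, where $q_i=Q$ on one half of the cycle, which is open, and $q_i=0$ on the other half. Step from the steady state at $0$ to $V>0$. As $n\to\infty$, the law of large numbers shows that $P(Nn,V)$ tends to a nonconstant periodic function of $N$, with period $(1+e^{QV})/2$. A change of order $1/N$ in $V$ then changes $P$ by a fixed amount, although $Q$ and the step remain bounded.

## AN ARBITRARY INITIAL DISTRIBUTION

A strongly hyperpolarized holding potential is usually represented by placing the channel in a single closed state, and then no finite $W$ satisfies Eq. (4). For any initial distribution, define at the test potential
$$R=\frac P{P_\infty\max_i(p_i/\pi_i)}.$$
If the channel starts in state $i$ and $g$ is the indicator of state $j$, then $P$ is the transition probability $P_{ij}(t)$ and $R$ is the reverse probability $P_{ji}(t)$.

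**Theorem 2.** *For every scheme of charge $Q$, every initial distribution and every $t>0$,*
$$|\partial_V\log P|\le Q\left(1+\sqrt{\log(2/P)\log(2/R)}\right). \tag{24}$$
*If the barriers are varied while the weights $w_i$ are held fixed, then*
$$\sum_e\left|\frac{\partial\log P}{\partial\log c_e}\right|\le\sqrt{\log(1/P)\log(1/R)}. \tag{25}$$
*In neither inequality can the coefficient of the square root be reduced.*

*Proof.* Normalize the weights so that $\max f=1$. Then $0\le u\le1$ and $R=P/\langle g,1\rangle$. For $\eta(a)=-a\log a$ and $\lambda>0$, define
$$H(\tilde u,\tilde v)=\frac\lambda2\langle\tilde u,\eta(\tilde v)\rangle-\frac1{2\lambda}\langle\eta(\tilde u),\tilde v\rangle.$$
For positive forward and backward solutions, Eq. (12) gives
$$-\frac{dH}{ds}=\frac12\mathcal S\Big[\lambda\frac{\tilde u}{\tilde v}\tilde v_x^2+\frac1\lambda\frac{\tilde v}{\tilde u}\tilde u_x^2\Big]\ge\mathcal S[|\tilde u_x\tilde v_x|].$$
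By continuity, Eq. (14) holds for nonnegative solutions with $H$ in place of $G$.

Write $H(r)=H(u(r),v(r))$. Jensen's inequality gives $\langle f,\eta(v(0))\rangle\le P\log(1/P)$ and $\langle\eta(u(t)),g\rangle\le P\log(1/R)$. As $\eta\ge0$ on $[0,1]$,
$$E\le H(0)-H(t)\le\frac P2\Big(\lambda\log\frac1P+\frac1\lambda\log\frac1R\Big). \tag{26}$$
As in Eq. (10), $\partial P/\partial\log c_e=-\int_0^tc_eu_xv_x\,ds$, where the derivatives are taken along $e$. Optimizing $\lambda$ proves Eq. (25).

To estimate $T_1$ and $T_2$, note that for $a=a_++a_-$ with $a_\pm\ge0$,
$$\eta(a)\le\eta(a_+)+\eta(a_-)\le\eta(a)+a\log2.$$
Apply Eq. (14) for $H$ on $[r,t]$ to the two pairs $(e^{(s-r)L}(\chi_\pm u(r)),v)$, and on $[0,r]$ to the two pairs $(u,v_\pm)$ used earlier. Adding over the signs gives
$$(t-r)|\langle\zeta u(r),Lv(r)\rangle|\le H(r)-H(t)+\frac{P\log2}{2\lambda},$$
$$r|\langle Lu(r),\zeta v(r)\rangle|\le H(0)-H(r)+\frac{\lambda P\log2}2.$$
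Add these inequalities, average over $r$, use Eq. (26) and optimize $\lambda$. The result is
$$|T_1|+|T_2|\le P\sqrt{\log(2/P)\log(2/R)},$$
and Eq. (24) follows from Eq. (11).

For optimality, take a two-state gate that leaves its initial state at a rate $\alpha\propto e^{QV}$, and let $g$ be the indicator of that state. As the return rate tends to zero, $P=R\to e^{-\alpha t}$. Both sides of Eq. (25) tend to $\alpha t$. The left side of Eq. (24) tends to $Q\alpha t$, and $\alpha t$ may be arbitrarily large. ∎

These bounds can be integrated. Put $\Gamma=-\frac12\log(P_{ij}P_{ji})$. Applying Eq. (24) to both probabilities shows that $1+\log2+\Gamma$ changes by a factor of at most $e^{Q|V_1-V_2|}$ between two potentials. In this sense, transition probabilities depend at most doubly exponentially on voltage.

Similarly, suppose that a mutation multiplies each $c_e$ by a factor between $1/M$ and $M$, and leaves the weights $w_i$ unchanged. Along the geometric interpolation between the two schemes, Eq. (25) gives $|d\Gamma/d\theta|\le\Gamma\log M$ for $0\le\theta\le1$. The new transition probabilities therefore satisfy, at every time,
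$$(P_{ij}P_{ji})^{M}\le\tilde P_{ij}\tilde P_{ji}\le(P_{ij}P_{ji})^{1/M}. \tag{27}$$

## DERIVED RATE FUNCTIONS

Retain a set $\mathcal R$ of at least two states, and eliminate the others by setting their time derivatives to zero. For $b\in\mathcal R$, let $h^b_j$ be the probability that the first retained state reached from $j$ is $b$. Thus $h^b$ is the indicator of $b$ on $\mathcal R$, and $Lh^b=0$ elsewhere. The derived rate from $a$ to $b\ne a$ is
$$K_{ab}(V)=\sum_jk_{aj}h^b_j. \tag{28}$$
For a single intermediate state, this is the two-stage inactivation rate $\alpha\gamma/(\beta+\gamma)$ in the notation of [5].

Suppose that $K_{ab}>0$, and define the branching probabilities of the reduced scheme,
$$\epsilon_a=\frac{K_{ab}}{\sum_{d\ne a}K_{ad}},\qquad\epsilon_b=\frac{K_{ba}}{\sum_{d\ne b}K_{bd}}.$$

**Theorem 3.** *For every scheme of charge $Q$, every set of retained states and every pair with $K_{ab}>0$,*
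$$|\partial_V\log K_{ab}|\le\frac Q2(3+\Lambda),\qquad\Lambda=\sqrt{\big(1+\log(1/\epsilon_a)\big)\big(1+\log(1/\epsilon_b)\big)}. \tag{29}$$
*With two retained states, the left side is at most $Q$. With three, it can exceed $Q$ by any factor, and the coefficient $Q/2$ of $\Lambda$ cannot be reduced.*

*Proof.* In this proof put $u=h^a$, $v=h^b$ and $C=w_aK_{ab}$. By Eq. (9),
$$\mathcal S[u_xv_x]=-C,\qquad\mathcal S[u_x^2]=C/\epsilon_a,\qquad\mathcal S[v_x^2]=C/\epsilon_b. \tag{30}$$
Eq. (9) also shows that $\mathcal S[u_x\phi_x]$ and $\mathcal S[v_x\phi_x]$ depend only on the values of $\phi$ on $\mathcal R$. Since $\partial_Vu$ and $\partial_Vv$ vanish there, $\partial_VC=-\mathcal S[q_eu_xv_x]$, where $q_e$ is the charge of the edge.

Let $N=\mathcal S[(u_xv_x)^+]/C$. The corresponding sum for the negative part is $1+N$, so that $-QN\le\partial_V\log C\le Q(1+N)$. Subtracting $q_a$ gives
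$$|\partial_V\log K_{ab}|\le Q(1+N). \tag{31}$$
With two retained states, $u+v=1$ and $N=0$.

In general, put $U=u+\epsilon_bv$ and $Y=v+\epsilon_au$. By Eq. (30),
$$\mathcal S[U_xv_x]=0,\qquad\mathcal S[U_xY_x]=\epsilon_b\,\mathcal S[Y_xv_x]=C',\qquad C'=(1-\epsilon_a\epsilon_b)C.$$
The functions $U$ and $Y$ vanish at the same points, and their ratio is bounded above and below elsewhere. Omit the edges on which they vanish identically. On the remaining edges,
$$\frac YU\,U_x^2=U_xY_x+U_x(Y\log U)_x-Y_x(U\log U)_x.$$
The functions $Y\log U$ and $U\log U$, set equal to zero where $U=0$, are absolutely continuous. On $\mathcal R$ they equal $v\log\epsilon_b$ and $\epsilon_bv\log\epsilon_b$ respectively. Hence
$$\mathcal S[YU_x^2/U]=C'\big(1+\log(1/\epsilon_b)\big).$$
By symmetry, $\mathcal S[UY_x^2/Y]=C'(1+\log(1/\epsilon_a))$. The Cauchy–Schwarz inequality gives $\mathcal S[|U_xY_x|]\le C'\Lambda$. Finally,
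$$U_xY_x=(1+\epsilon_a\epsilon_b)u_xv_x+\epsilon_au_x^2+\epsilon_bv_x^2,$$
so that $(u_xv_x)^+\le(U_xY_x)^+$. Therefore $N\le(1+\Lambda)/2$, and Eq. (29) follows from Eq. (31).

For the last assertion, consider a sequential activation path $0,1,\dots,n$ with unit rates in both directions. Each intermediate state may enter an inactivated state $B$ at the rate $\rho=\rho_0e^{QV}$. The weights
$$w_j=c_{j,j+1}=1,\qquad w_B=e^{QV},\qquad c_{jB}=\rho$$
define a scheme of charge $Q$. Retain $0$, $n$ and $B$. The derived rates do not depend on the weights $w_j$ of the eliminated states, so these states may be made as short-lived as desired.

If $2\cosh\nu=2+\rho$ with $\nu>0$, then $h^n_j=\sinh(j\nu)/\sinh(n\nu)$, and
$$K_{0n}=\frac{\sinh\nu}{\sinh n\nu},\qquad\partial_V\nu=Q\tanh(\nu/2). \tag{32}$$
As $n\to\infty$ with $\nu$ fixed, the total derived rate out of either end of the path tends to $1-e^{-\nu}$. Thus
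$$\Lambda=n\nu+O(1),\qquad|\partial_V\log K_{0n}|=Q\big(n\tanh(\nu/2)+O(1)\big).$$
The slope is unbounded. Its ratio to $Q\Lambda/2$ tends to $2\tanh(\nu/2)/\nu$, which is arbitrarily close to $1$ for small $\rho$. ∎

This example is a resistor–capacitor ladder, with $e^{QV}$ in place of the Laplace variable. The wide range of transfer functions available to such three-terminal networks is classical [22]. Theorem 3 shows that, to leading order, no reversible scheme gives a steeper rate function for the same $Q$ and $\Lambda$.

## CONCLUSION

The Boltzmann limit on steepness fails for the transient response of a coupled channel, but microscopic reversibility imposes another limit that is independent of the number of states and their rates. For a scheme of charge $Q$ stepped from equilibrium, the greatest slope at a fixed open probability $P$ is asymptotic to $Q\sqrt{Q|V-V_h|/2}\;I(P)$ as $Q|V-V_h|\to\infty$. It is approached by a sequential scheme whose response is a normal distribution function of voltage. When absolute open probabilities are known, Eq. (21) gives a lower bound on the gating charge from peak responses, without removing inactivation or choosing a kinetic model.

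For reduced schemes with three or more states, the apparent valence of a derived rate function need not be a lower bound on the charge of the channel. It can greatly exceed that charge, but only if the transition has a small branching probability in at least one direction.

The optimality statements are asymptotic, and the extremal schemes for Theorems 1 and 3 have many states. We do not claim that the additive constants, or the bound for the peak response, are optimal. For a particular model with few states, a direct calculation such as that in [5] may give much smaller slopes.
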